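\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{The Tsetlin Machine Learns Its Nash Equilibria -- Exact Recovery of Sub-Patterns from Noisy Data in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tsetlin Machine was introduced with a game theoretic guarantee: the sub-patterns of the data are stable Nash equilibria of the game played by its automata. This guarantee does not say whether training ever arrives at an equilibrium, and later convergence results concern an infinite horizon. In this paper, we prove that the unmodified learning algorithm finds every equilibrium with a fixed payoff margin in quasi-polynomial time. Let $o$ be the number of input variables and $2\le s\le o$ the specificity. The data distribution and the clause length are arbitrary, provided that the input contains $O(\log s)$ random bits, which can be appended. A machine with two clauses and $O(\log o)$ states per automaton visits all such equilibria within $o^{O(\log s)}$ rounds. A machine with $o^{O(\log s)}$ clauses settles on any given one after only $O(s\log s\log o)$ examples. In both cases, clauses far from equilibrium do not persist, and the exponent is optimal up to a constant factor. Consequently, sub-patterns are recovered exactly under input-dependent label noise of any rate bounded below $1/2$. We also show that, contrary to the original claim, they need not be the only equilibria.
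\end{abstract}

\section{Introduction}

A Tsetlin Machine builds conjunctive clauses by letting one finite automaton per literal decide whether that literal takes part \cite{granmo}. Its appeal is that the clauses can be read. It therefore matters whether they are the patterns that generated the data, and how much training it takes to obtain them.

\subsection{The Tsetlin Machine Game}

Granmo \cite{granmo} treats the automata as players in a game. Call a Nash equilibrium \emph{stable} if every player has positive expected payoff. Theorems 1 and 2 of \cite{granmo} assert that the stable equilibria of a single clause are exactly the sub-patterns of the data. The first assumes no noise, and the second assumes constant noise and balanced classes. Theorem 3 there extends the assertion to many clauses. All three describe the payoff matrix, and not the course of training.

\subsection{State-of-the-art in the Analysis of Tsetlin Machines}

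Convergence of training has been proved for one input bit, with and without noise \cite{onebit}, and for the noise-free XOR, AND and OR operators \cite{xor,andor}. Zhang, Jiao and Granmo \cite{kbit} extend this analysis to $k$ bits. They show that irrelevant variables do not prevent almost sure convergence, whereas mislabelled examples do prevent exact convergence. Belaid et al.\ \cite{pcl} treat arbitrary conjunctions, but for a different algorithm, whose feedback ignores the clause value. These results concern an infinite horizon. We know of no earlier finite-sample guarantee that the machine recovers sub-patterns in general dimension.

Several ideas below have precedents. De, Diakonikolas and Servedio \cite{dds} list candidate DNF terms in quasi-polynomial time by intersecting logarithmically many positive examples, in the hope that all come from one term; see also \cite{anps}. Our lucky runs have the same origin, and we do not claim a faster algorithm for finding terms. The exchange of width against examples is studied for neural networks in \cite{edelman}. Our exponential drift estimates follow Hajek \cite{hajek}.

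\subsection{The Reachability Problem}

The machine cannot simply intersect examples. A clause that outputs $1$ pushes many irrelevant literals towards inclusion, and once included they hide the examples that would remove them. Meanwhile, all literals decay at a rate of about $1/s$. Ignoring all unhelpful examples during one unit of decay has probability $e^{-\Omega(s)}$. We reduce this cost to $s^{-O(1)}$ by letting a few literals keep the clause silent between the helpful examples.

\subsection{Paper Contributions}

The results are as follows.
\begin{itemize}
\item From any initial state, a machine with two clauses visits every equilibrium of fixed margin in quasi-polynomial time (Theorem~\ref{thm:two}).
\item With quasi-polynomially many clauses, the number of examples is logarithmic in the dimension (Theorem~\ref{thm:few}). For fixed $s$, polynomially many clauses suffice even without random bits.
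\item Sub-patterns of any length are thereby recovered exactly, with unbalanced classes and input-dependent noise (Corollaries~\ref{cor:sub} and~\ref{cor:parity}).
\item The exponent $\log s$ cannot be improved (Proposition~\ref{prop:lower}). Nor can ``equilibria'' be replaced by ``sub-patterns'' in general, since the uniqueness part of Theorem 1 of \cite{granmo} is false (Proposition~\ref{prop:maj}).
\end{itemize}
Training is exactly that of \cite{granmo}. We change only the read-out, by keeping the clauses that stay unchanged for long enough.

\subsection{Paper Organization}

Sections~\ref{sec:problem} and~\ref{sec:machine} define the problem and the machine. Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:conclusion} states the limitations and open problems.

\section{The Pattern Recognition Problem}\label{sec:problem}

\paragraph{Input and Output.} Examples $(X,y)\in\{0,1\}^o\times\{0,1\}$ are drawn independently from a distribution $P$. We write $\pi=\min_\omega P(y=\omega)$ and assume $\pi>0$. A \emph{clause} $C$ is a set of literals together with a polarity $\omega\in\{0,1\}$. Its output is $C(X)=\prod_{l\in C}l(X)$, and it \emph{fires} when this is $1$.

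\begin{definition}
A nonempty clause $Q$ of polarity $\omega$ is a \emph{sub-pattern} with frequency $p>0$, reliability $\gamma>1/2$ and gap $g>0$ if:
\begin{enumerate}
\item $P(Q=1\mid y=\omega)=p$;
\item $P(y=\omega\mid X)\ge\gamma$ whenever $Q(X)=1$;
\item $P(l=0\mid Q=1)\ge g$ for every literal $l\notin Q$.
\end{enumerate}
\end{definition}

This covers the sub-patterns in Theorems 1 and 2 of \cite{granmo}. We require no common frequency, and assume nothing about the labels outside $Q$.

\paragraph{Neutral Bits.} A set of input variables consists of \emph{neutral bits} if it is uniformly distributed and independent of the remaining variables and $y$ jointly. For a machine with specificity $s$, the input is \emph{padded} if it has at least $10\log_2(s/\pi)$ neutral bits. Any input can be padded by appending coin flips. Sub-patterns then remain sub-patterns, with gap $\min(g,1/2)$.

\section{The Tsetlin Machine}\label{sec:machine}

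We restate Algorithm 1 of \cite{granmo}. There are $n/2$ clauses of each polarity. Each clause has a state $z_l\in\{1-N,\dots,N\}$ for each of the $2o$ literals, and includes $l$ when $z_l\ge1$. Initially all states are $0$.

In round $r$, an example $(X_r,y_r)$ arrives. Let $v$ be the number of firing clauses of polarity $1$ minus the number of polarity $0$, clipped to $[-T,T]$. Each clause has private independent coins: $U_r$ is uniform on $[0,1]$, and $\xi_{r,l}\in\{0,1\}$ equals $1$ with probability $1/s$. The clause is \emph{selected} if $U_r\le (T-(2y_r-1)v)/2T$. A selected clause $C$ of polarity $\omega$ adds to each $z_l$ the step
\begin{equation}\label{eq:step}
\begin{cases}
C(X_r)\,l(X_r)-\xi_{r,l}&\text{if }y_r=\omega\quad\text{(Type I Feedback)},\\
C(X_r)\,(1-l(X_r))&\text{if }y_r\ne\omega\quad\text{(Type II Feedback)},
\end{cases}
\end{equation}
and truncates the result to the state range.

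We call round $r$ \emph{own} for the clause if $y_r=\omega$. Put $\kappa=n/2T$, so that the selection probability lies between $(1-\kappa)/2$ and $(1+\kappa)/2$. The round is \emph{on} if $U_r\le(1-\kappa)/2$, and \emph{off} if $U_r>(1+\kappa)/2$. Either event decides selection regardless of the other clauses.

A clause \emph{holds} $C$ for some consecutive rounds if it equals $C$ throughout them. After $t$ rounds, it is \emph{settled} if it has not changed during the last $\lfloor t/2\rfloor$ rounds.

\section{Theoretical Analysis}\label{sec:analysis}

We first describe the equilibria, then the behaviour of a clause near them, and finally how they are reached.

\subsection{Expected Payoff and Margin}

For a clause $C$ of polarity $\omega$, let $\theta=P(y=\omega)/s$ and
\[
u_l(C)=P(y=\omega,\,C=1,\,l=1)+P(y\ne\omega,\,C=1,\,l=0).
\]
By \eqref{eq:step}, the expected step of $z_l$ in an always selected clause is $u_l(C)-\theta$. Adding literals to $C$ can only decrease $u_l(C)$.

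\begin{definition}
The \emph{margin} of $C$ is the minimum of $u_l(C)/\theta-1$ over $l\in C$ and of $1-u_l(C)/\theta$ over $l\notin C$.
\end{definition}

\begin{lemma}\label{lem:nash}
In the single-clause game of \cite{granmo}, where selection is ignored, $C$ is a stable Nash equilibrium if and only if its margin is positive.
\end{lemma}
\begin{proof}
Rewards move a state away from the centre, and penalties move it towards the other action. The payoff is therefore $u_l(C)-\theta$ for $l\in C$ and $\theta-u_l(C)$ for $l\notin C$, as in Lemmas 1 and 2 of \cite{granmo}. Suppose all of these are positive. Including $l\notin C$ would pay $u_l(C\cup\{l\})-\theta\le u_l(C)-\theta<0$. Excluding $l\in C$ would pay $\theta-u_l(C\setminus\{l\})\le\theta-u_l(C)<0$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $Q$ be a sub-pattern and $\Delta=(2\gamma-1)g/4$. Then $Q$ has margin at least $\Delta$ whenever $1+\Delta\le ps\le(1+\Delta)^2$.
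\end{lemma}
\begin{proof}
Let $a=P(y=\omega,Q=1)=ps\theta$. For $l\in Q$ we have $u_l(Q)=a\ge(1+\Delta)\theta$. For $l\notin Q$,
\[
a-u_l(Q)\ge(2\gamma-1)P(Q=1,\,l=0)\ge4\Delta a.
\]
Hence $u_l(Q)/\theta\le(1-4\Delta)(1+\Delta)^2\le1-\Delta$.
\end{proof}

\begin{proposition}\label{prop:maj}
There is a noise-free problem satisfying Definition 1 of \cite{granmo} with a stable Nash equilibrium that produces false positives.
\end{proposition}
\begin{proof}
Let $X$ be uniform, $o\ge6$, $s=16/3$, and let $y$ be the majority of $x_1,\dots,x_5$. The conjunctions of three agreeing votes are pure and cover both classes. Their frequency is $1/4>1/s$, and every extension has frequency at most $1/8<1/s$. So that definition is satisfied.

Now $\theta=6/64$. For $C=x_1x_2x_6$ of polarity $1$, included literals have $u_l=7/64$. The literals $x_3,x_4,x_5$ have $u_l=5/64$, and all others have $u_l\le4/64$. Thus $C$ has margin $1/6$, although it fires when $x_1=x_2=x_6=1$ and $x_3=x_4=x_5=0$.
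\end{proof}

\subsection{Conventions}

Fix $\Delta,\delta\in(0,1/2]$ and assume $\kappa\le\Delta/6$. A round is then on with probability at least $1/3$, and likewise off. The notation $O(\cdot)$ hides factors polynomial in $1/\Delta$ and $1/\pi$, and $c$ denotes a sufficiently large such polynomial. We set
\[
\eta=\frac\Delta8,\quad \mu=\frac{\theta\eta^2}2,\quad \ell=\ln\frac{100\,o}\delta,\quad
r_0=\Big\lceil\frac\ell\mu\Big\rceil,\quad D=\Big\lceil\frac{400\ell}{\Delta^2}\Big\rceil,\quad K=\Big\lceil\frac{250D}\Delta\Big\rceil .
\]
Note that $D^2\ge3K\ell$ and $1/\mu=O(s)$.

From now on, $Q$ is a nonempty clause of polarity $\omega$ with margin at least $\Delta$. A \emph{target} is an own round with $Q(X_r)=1$. Its probability $a$ satisfies $(1+\Delta)\theta\le a\le s\theta$. Together with the margin, this gives
\begin{equation}\label{eq:facts}
1-1/s\ge2\Delta/3,\qquad P(l=1\mid\text{target})\le1-\Delta\quad(l\notin Q).
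\end{equation}
It also shows that $Q$ mentions at most $\log_2s$ neutral bits. If $Q$ does not mention the variable $x$, then $a\le u_x(Q)+u_{\bar x}(Q)\le2\theta$.

We use three standard bounds.
\begin{itemize}
\item[(H)] For $k$ adapted variables in $[0,1]$, some partial sum exceeds the sum of its conditional means by $x$ with probability at most $e^{-2x^2/k}$. The same holds for falling short by $x$ \cite{hoeffding}.
\item[(B)] For independent Bernoulli variables with total mean at most $K$, some partial sum deviates from its mean by $D\le K$ with probability at most $2e^{-D^2/3K}$ \cite{freedman}.
\item[(C)] A binomial variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. It is at least $x\ge6m$ with probability at most $2^{-x}$ \cite{mu}. In particular, collecting $j\ge1$ rounds of a kind that has probability at least $q$ takes at most $8(j+\ell)/q$ rounds, except with probability $e^{-\ell}$.
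\end{itemize}

\subsection{Criteria for Rejecting and Keeping a Clause}

\begin{lemma}\label{lem:drift}
Condition on the past, let $C$ be the current clause, and let $\zeta$ be the next step of $z_l$ before truncation. Then $P(\zeta=-1)\le\theta$. If $u_l(C)\le(1-\Delta)\theta$, then $E e^{\eta\zeta}\le1-\mu$. If $u_l(C)\ge(1+\Delta)\theta$, then $Ee^{-\eta\zeta}\le1-\mu$.
\end{lemma}
\begin{proof}
Let $f_\pm$ be the probabilities of the steps $\pm1$ for an always selected clause, and $p_\pm$ the actual ones. Then $f_+-f_-=u_l(C)-\theta$, $f_-\le\theta$, and $(1-\kappa)f_\pm\le2p_\pm\le(1+\kappa)f_\pm$.

In the first case $f_+\le\theta$ and $p_--p_+\ge\Delta\theta/2-\kappa\theta$. In the second, $p_+-p_-\ge(1-\kappa)\Delta\theta/2-\kappa\theta$. So in each case the less likely direction has probability at most $\theta$, and the other exceeds it by at least $\Delta\theta/4=2\eta\theta$. The expectation in question is therefore at most
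\[
1+\theta(e^\eta+e^{-\eta}-2)-2\eta\theta(1-e^{-\eta})\le1+1.1\theta\eta^2-1.8\theta\eta^2\le1-\mu.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:reject}
A clause whose current margin is at most $-\Delta$ stays unchanged for the next $r$ rounds with probability at most $e^{\eta N-\mu r}$.
\end{lemma}
\begin{proof}
Either some included $l$ has $u_l\le(1-\Delta)\theta$, or some excluded $l$ has $u_l\ge(1+\Delta)\theta$. Take $Z=e^{\eta z_l}$ or $Z=e^{-\eta z_l}$, respectively. While the clause is unchanged, $1\le Z\le e^{\eta N}$ and truncation can only lower $Z$. By Lemma~\ref{lem:drift}, the expectation of $Z$ on this event shrinks by the factor $1-\mu$ in each round.
\end{proof}

We call a clause \emph{primed} if $z_l\ge D$ for all $l\in Q$ and $z_l\le2$ for all $l\notin Q$.

\begin{lemma}\label{lem:keep}
Suppose a clause of polarity $\omega$ is primed at a stopping time, from which we count rounds. For $t'\ge r_0$, it equals $Q$ at all times from $r_0$ to $t'$, except with probability $\delta/10+5ot'e^{-\eta N}$.
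\end{lemma}
\begin{proof}
Let $V^+=\sum_{l\in Q}e^{-\eta z_l}$ and $V^-=\sum_{l\notin Q}e^{\eta z_l}$. Truncation adds at most $\varepsilon=2oe^{\eta(1-N)}$ to $V^++V^-$ per round. Let $\sigma$ be the first time a literal of $Q$ is excluded.

\textbf{Literals in $Q$.} Since down steps have probability at most $\theta$, the process $e^{-2\eta\theta r}V^+_r$ is a supermartingale. Hence $EV^+_{r_0}$ and $P(\sigma\le r_0)$ are both at most $2oe^{-\eta D+2\eta\theta r_0}\le2oe^{-\ell}$.

\textbf{Literals outside $Q$.} Before $\sigma$ the clause $C$ contains $Q$. So $u_l(C)\le u_l(Q)\le(1-\Delta)\theta$ for all $l\notin Q$, whichever other literals are included. Lemma~\ref{lem:drift} gives
\[
E[V^-_{r_0};\,\sigma>r_0]\le2oe^{2\eta-\mu r_0}+r_0\varepsilon\le3oe^{-\ell}+r_0\varepsilon.
\]

\textbf{After $r_0$.} If $C\ne Q$, then $V^++V^-\ge1$. While $C=Q$, this sum grows by at most $\varepsilon$ per round in expectation. Stop at the first time from $r_0$ on at which $C\ne Q$. By Markov's inequality, the total failure probability is at most $7oe^{-\ell}+2t'\varepsilon$.
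\end{proof}

\subsection{Learning with Two Clauses}

\begin{lemma}\label{lem:escape}
Let the input be padded, $\delta=1/2$ and $N\ge c\ln(2o)$. From any state of the machine, a given clause of polarity $\omega$ becomes primed within $O(sN)$ rounds with probability at least $(2s)^{-O(N)}$.
\end{lemma}
\begin{proof}
In each round we prescribe an event, depending on the past, and draw the round conditionally on it. Suppose the conditioned process succeeds with probability at least $1/2$, and that the probabilities of the prescribed events always have product at least $w$. Then the real process succeeds with probability at least $w/2$. We stop prescribing as soon as one of the phases below fails.

Put $\vartheta=\pi/4s$, $\beta=\lceil\log_2(1/\vartheta)\rceil$ and $M=\lceil8N/\vartheta\rceil$. Let $B$ be a set of $\beta$ neutral bits not mentioned by $Q$.

\textbf{Phase 1: Creating a Contradiction.} This phase lasts until the clause $C$ includes both literals of some bit in $B$. We prescribe $\xi=0$ for all literals of $B$, together with the first applicable event:
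\begin{enumerate}
\item if $P(C=1,\,y\ne\omega)\ge\pi2^{-\beta}$, the round is on, fires, and is not own;
\item if $P(C=1)>\vartheta$, the round is on and fires;
\item otherwise the clause does not fire. We call such a round \emph{quiet}.
\end{enumerate}
There are at most $3N$ firing rounds. Indeed, each of them raises one literal of every bit in $B$, unless that literal is at the top, and no round lowers these literals. After $2N$ firing rounds, every bit in $B$ thus has an included literal. From then on $P(C=1)\le2^{-\beta}\le\vartheta$, so rule 2 no longer applies. Rule 1 raises the negations of the included literals, and $N$ applications end the phase.

In a quiet round, each literal outside $B$ receives a down step with probability at least $(3\pi/4)(1/3)(1/s)=\vartheta$. Divide the phase into periods, each ending with its $(M+1)$st quiet round. By (C), except with probability $8oe^{-N}$, each such literal receives at least $2N$ down steps before the last round of each completed period among the first four.

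If four periods were completed, one would have fewer than $N$ firing rounds. Consider a literal outside $B$ just before the last round of that period. If it has been at the bottom during the period, its state is at most $1-N+(N-1)=0$. Otherwise its state is at most $N+(N-1)-2N<0$. So $C$ consists of consistent literals of $B$, and rule 1 applies. This contradicts the round being quiet. The phase therefore ends within $4(M+1)+3N$ rounds.

\textbf{Phase 2: Erasing.} Let $x,\bar x$ be the included pair. For $M$ rounds, prescribe only that $\xi=0$ for those of $x,\bar x$ that are in state $1$. The clause never fires. By (C), except with probability $2oe^{-N}$, the pair ends in state $1$ and all other literals end at the bottom. Then prescribe one own round that is on, with $\xi=1$ for the pair. This empties the clause.

\textbf{Phase 3: Lifting.} Let $\nu=1-1/s$ and $k=\lceil(1+\Delta/2)N/\nu\rceil\le2N/\Delta$. Prescribe $k$ targets that are on, with $\xi=1$ for the pair, which consequently stays excluded.

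For each other literal $l$, count the rounds with $l=1$ and $\xi_l=0$. The mean count is $\nu k$ for $l\in Q$. It is at most $(1-\Delta)\nu k$ otherwise, by \eqref{eq:facts}. By (H), except with probability $2oe^{-\Delta^3N/16}$, the count is at least $(1+\Delta/4)N$ on $Q$ and at most $N-1$ off $Q$. Then no literal outside $Q$ is ever included, so all $k$ rounds fire. Each literal of $Q$ ends in a state of at least $\Delta N/4\ge D$, and the clause is primed.

\textbf{Cost.} There are $O(N)$ prescribed rounds that are on, each with probability $(\pi/s)^{O(1)}$. The quiet rounds contribute $(1-\vartheta)^{4(M+1)}=e^{-O(N)}$. By \eqref{eq:facts}, $1-1/s\ge e^{-2/(\Delta s)}$. So the conditions $\xi=0$, on at most $2\beta$ literals for $O(sN)$ rounds, contribute $e^{-O(\beta N)}$. Thus $w\ge(2s)^{-O(N)}$.
\end{proof}

\begin{theorem}\label{thm:two}
Let the input be padded, $n=2$, $T\ge6/\Delta$ and $N\ge c\ln(2os)$. Put $t=\lceil(2s)^{cN}\rceil$ and $t_1=\lceil c^2sN\ln(2s)\rceil$. From any initial state, with probability at least $1-e^{-N}$, the following holds for the first $t$ rounds:
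\begin{enumerate}
\item[(a)] every nonempty clause with margin at least $\Delta$ is held for $t_1$ consecutive rounds;
\item[(b)] every clause held for $t_1$ consecutive rounds has margin greater than $-\Delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $Q$ and split time into segments of $O(sN)+r_0+t_1$ rounds. For large $c$, the segment length is at most $e^{\eta N/4}$, and the failure probability in Lemma~\ref{lem:keep} is at most $1/2$. By Lemmas~\ref{lem:escape} and~\ref{lem:keep}, in each segment $Q$ is held for $t_1$ rounds with probability $(2s)^{-O(N)}$, whatever happened before. So $Q$ is missed with probability at most $\exp(-(2s)^{cN/2})$. Summed over at most $2\cdot4^o$ clauses, this is below $e^{-N}/2$.

By Lemma~\ref{lem:reject}, (b) fails with probability at most $2t\exp(\eta N-\pi\eta^2t_1/2s)\le e^{-N}/2$.
\end{proof}

With the smallest admissible $N$, the running time is $t=(2os)^{O(\log2s)}$.

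\subsection{Learning from Few Examples}

Lemma~\ref{lem:escape} waits for lucky examples, and extra clauses do not speed that up, since all clauses see the same data. We now show that on a \emph{typical} short sequence, lucky private coins suffice.

Fix the examples of rounds $1,\dots,\tau$. Choose a set $\Lambda$ of \emph{helper} literals outside $Q$, and a set $H$ of own rounds, called \emph{hits}. All hits except possibly the first must be targets. Consider an outcome of one clause's selection coins and helper coins in which every own round is on or off. Let $S$ be the set of own rounds that are on, and put
\[
h_l(r)=\sum_{i\in H,\,i\le r}l(X_i),\qquad R(r)=\frac{|S\cap[1,r]|}s,\qquad
\tilde z_l(r)=h_l(r)-\sum_{i\in S,\,i\le r}\xi_{i,l}.
\]
Round $r$ is \emph{blocked} if some helper with $\tilde z_l(r-1)\ge1$ is false on $X_r$. The outcome is \emph{favourable} if:
\begin{itemize}
\item[(F1)] every hit is on and not blocked, every other round is off or blocked, and all helpers keep $-K\le\tilde z_l\le2$;
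\item[(F2)] each $l\notin Q\cup\Lambda$ has $h_l(r)=0$ or $h_l(r)\le R(r)-D$, whenever $r=\tau$ or $r+1$ is a hit other than the first;
\item[(F3)] $R(\tau)+2D\le|H|-1\le K$.
\end{itemize}

\begin{lemma}\label{lem:script}
Let $N\ge K+1$. Given a favourable outcome, there is an event of probability at least $1/2$, depending only on the remaining coins of the same clause, on which the clause is primed after round $\tau$.
\end{lemma}
\begin{proof}
By (B), with probability at least $1-4oe^{-\ell}\ge1/2$, we have $|\tilde z_l(r)-h_l(r)+R(r)|\le D$ for all $l\notin\Lambda$ and $r\le\tau$. All $\tilde z_l$ then lie in $[-K,K+1]$.

We show by induction on $r$ that $z_l=\tilde z_l$. An off round changes nothing. A blocked round does not fire, so it subtracts $\xi_{r,l}$ if it is in $S$ and has no effect otherwise. No round before the first hit is blocked, so the clause is still empty at that hit and fires. At a later hit, the literals of $Q$ and the included helpers are true, while all other literals are excluded by (F2). So the clause fires again. This completes the induction.

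At time $\tau$, (F3) gives $z_l\ge D$ on $Q$, while (F1) and (F2) give $z_l\le2$ elsewhere.
\end{proof}

Let $\lambda=\ln(2s)$ if the input is padded, and $\lambda=s$ otherwise.

\begin{lemma}\label{lem:luck}
Assume also that $\kappa\le1/s$. There is a stopping time $\tau$ of the example sequence with the following property. With probability at least $1-\delta/4$ over the examples, $\tau=O(s\ell)$, and $\Lambda,H$ can be chosen so that the coins of a clause are favourable with probability at least $e^{-O(\lambda\ell)}$.
\end{lemma}
\begin{proof}
We give two constructions. The first costs $e^{-O(s\ell)}$. It covers unpadded input, and also padded input with $s<100/(\pi\Delta)$.

\textbf{Arbitrary Input.} Every round not mentioned is required to be off, and $\tau$ is the last hit.

Suppose first that $Q$ mentions all variables. Take no helpers, and let the first $K+1$ targets be hits that are on. Then $h_l=0$ outside $Q$, and (F3) follows from \eqref{eq:facts}.

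Otherwise, take a variable not mentioned by $Q$, and a literal $l_0$ of it with $P(l_0=0\mid y=\omega)\ge1/2$. This is the only helper. Applying \eqref{eq:facts} to its negation shows that $l_0$ is true on a target with probability at least $\Delta$. Let $M=\lceil((1-\Delta/2)s-1)K\rceil$. The following rounds are on, in this order:
\begin{enumerate}
\item the first target with $l_0=1$, which is a hit, with $\xi_{l_0}=0$;
\item the next $M$ own rounds with $l_0=0$, with $\xi_{l_0}=0$ in all but the last, where $\xi_{l_0}=1$;
\item the next $K$ targets, which are hits, with $\xi_{l_0}=1$.
\end{enumerate}
The helper is in state $1$ before each round of step 2, and at most $0$ afterwards. This gives (F1).

By (H) and \eqref{eq:facts}, except with probability $2oe^{-\ell}$, each $l\notin Q$ has $h_l\le1+(1-\Delta)j+D$ after $j$ hits of step 3, for all $0\le j\le K$. At that point
\[
R-(1-\Delta)j\ge(1-\Delta/2-1/s)K+j/s-(1-\Delta)j\ge\Delta K/6\ge2D+1.
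\]
The middle inequality is linear in $j$ and holds at $j=0$ and $j=K$. This gives (F2). Also $R(\tau)\le(1-\Delta/2)K+2$, which gives (F3).

In both cases, (C) shows that $\tau=O(s\ell)$ except with probability $3e^{-\ell}$. The selection coins comply with probability at least $3^{-\tau}$. The helper coins comply with probability at least $(2\Delta/3)^Ms^{-K-1}$. The product is $e^{-O(s\ell)}$.

\textbf{Padded Input with $s\ge100/(\pi\Delta)$.} Let $B$ consist of $\beta=\lceil8\log_2s\rceil$ neutral bits not mentioned by $Q$. Their $2\beta$ literals are the helpers. The \emph{signature} of a round is the restriction of its input to $B$.

\emph{Blocks.} The first own round is the first hit, and all earlier rounds are off. Choose an even $d$ with $\rho=2d/s\in[1/5,1/4]$. Cut the subsequent rounds into $20D+K$ blocks, each ending with its $4d$-th own round. Let $\tau$ be the end of the last block. By (C), except with probability $2e^{-\ell}$, the first hit comes within $O(\ell)$ rounds and $\tau\le8sK/\pi$.

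An own round is a target with probability between $1/s$ and $2/s$. Among $3d$ own rounds there is thus a target with probability at least $1-e^{-3\rho/2}\ge1.2\rho$. We can therefore choose $d'\le3d$ so that the last $d'$ own rounds of a block contain a target with a probability $q$ satisfying
\[
(1+\Delta/4)\rho\le q\le(1+\Delta/4)\rho+2/s.
\]
The first such target, if there is one, is the \emph{candidate} of the block.

\emph{Hits.} Consider a block, and let $W$ be the signature of the latest hit before it. If there is a candidate, let $A\subseteq B$ be the positions where its signature agrees with $W$. The candidate is a hit if the block is among the last $K$, and every other round of the block differs from $W$ somewhere in $A$.

Signatures are independent of the other data, so a given other round violates the last requirement with probability $(3/4)^\beta\le s^{-3}$. A block has expected length at most $s/\pi$. Hence, conditionally on the earlier blocks, each of the last $K$ blocks has a hit with probability at least $q-1/s\ge\rho+\Delta/25$. For $l\notin Q$, it has a hit on which $l$ is true with probability at most $(1-\Delta)q\le\rho$. By (H), except with probability $(2o+1)e^{-\ell}$,
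\begin{equation}\label{eq:counts}
|H|-1\ge\rho K+9D,\qquad h_l\le1+\rho j+D\ \text{ after $j$ of the last $K$ blocks,}
\end{equation}
for all $l\notin Q$ and all $j$.

A \emph{clash} is a round whose signature equals the $W$ of its block. Each round is a clash with conditional probability $2^{-\beta}\le s^{-8}$. By (C), the first $8sK/\pi$ rounds contain at most $D$ clashes, except with probability $2^{-D}\le e^{-\ell}$. All exceptional events together have probability at most $(2o+4)e^{-\ell}\le\delta/4$.

\emph{Coins.} We maintain the following invariant between blocks: the helpers true on $W$ are in state $1$ or $2$, and the others are in state $0$. The first hit establishes it, if it is on and all its helper coins are $0$.

In a block without a hit, we require the clashes to be off. Of the remaining own rounds, exactly half, rounded down, are on and the rest are off. All helper coins in rounds that are on must be $0$. Every round other than a clash is then blocked, and the invariant persists.

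In a block with a hit, we require exactly $d/2$ of the first $d$ own rounds to be on. Exactly $3d/2$ of the other own rounds, including the hit, are on as well, and the remaining own rounds are off. During the first $d/2$ of the rounds that are on, each helper receives exactly the number of down steps needed to reach
\[
\text{state }1\text{ if it is true on both $W$ and the hit},\qquad\text{state }0\text{ otherwise}.
\]
This number is $0$, $1$ or $2$. All other helper coins in rounds that are on must be $0$. The helpers in the first group remain included throughout the block, so they block every round except the hit. The hit is not blocked, and it restores the invariant for its own signature. This proves (F1).

Each block adds $\rho$ to $R$, apart from a total loss of at most $D$ due to clashes. Within the $j$th of the last $K$ blocks, we thus have $R\ge\rho(20D+j-1)-D\ge\rho j+3D-1$. Also $R(\tau)\le\rho K+5D+1$. With \eqref{eq:counts}, this proves (F2) and (F3).

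\emph{Cost.} All own rounds of a block are on or off with probability $(1-\kappa)^{4d}\ge1/2$, and then they behave as fair coins. A central binomial count on $k$ fair coins has probability at least $1/(k+1)$. So the requirements on the counts in a block are met with probability at least $s^{-2}$. Given these, a helper that needs $i\le2$ down steps complies with probability at least
\[
\binom{d/2}{i}s^{-i}(1-1/s)^{2d}\ge e^{-8}.
\]
Each clash, and each round up to the first hit, costs a further factor of at least $1/3$. The total is at least $(s^{-2}e^{-16\beta})^{20D+K+1}\,3^{-O(\ell)}=e^{-O(\ell\ln s)}$.
\end{proof}

\begin{theorem}\label{thm:few}
Let $P$ be any distribution with $\pi>0$, and let $Q$ be a nonempty clause with margin at least $\Delta$. Train the machine from its standard initial state for $t$ rounds, where
\[
n\ge e^{c\lambda\ell},\qquad T\ge csn,\qquad N\ge c\ln(ot/\delta),\qquad t\ge cs(N+\ln n).
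\]
Then, with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $Q$ is one of the settled clauses;
\item[(b)] every settled clause has margin greater than $-\Delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition on an example sequence that is good in the sense of Lemma~\ref{lem:luck}. By Lemma~\ref{lem:script}, each of the $n/2$ clauses of polarity $\omega$ has an event of probability $e^{-O(\lambda\ell)}$ on which it is primed at time $\tau$. These events depend on disjoint sets of coins, so one of them occurs except with probability $\delta/4$.

Now remove the conditioning, and apply Lemma~\ref{lem:keep} at the stopping time $\tau$ to the first primed clause. It fails with probability at most $\delta/4$. Since $\tau+r_0=O(s\ell)\le t/2$ on good sequences, this proves (a). By Lemma~\ref{lem:reject}, (b) fails with probability at most $n\exp(\eta N-\pi\eta^2\lfloor t/2\rfloor/2s)\le\delta/4$.
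\end{proof}

For padded input, one can take
\[
n=(o/\delta)^{O(\log2s)},\qquad N=O(\log(os/\delta)),\qquad t=O(s\log(2s)\log(o/\delta)).
\]
Without padding, $n=(o/\delta)^{O(s)}$ and $t=O(s^2\log(o/\delta))$ suffice. None of these bounds depends on the length of $Q$.

\subsection{Recovering the Sub-Patterns}

\begin{corollary}\label{cor:sub}
Suppose $P$ has $m$ sub-patterns, each with frequency at least $p$, reliability at least $\gamma$ and gap at least $g\le1/2$. Let $\Delta=(2\gamma-1)g/4$. Pad the input, and train one machine for each $s=(1+\Delta)^i\le2/p$ with $i\ge1$. With $(om/\delta)^{O(\log(2/p))}$ clauses and $O(p^{-1}\log(2/p)\log(om/\delta))$ examples per machine, all $m$ sub-patterns are among the settled clauses with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:sub}, each sub-pattern has margin at least $\Delta$ for one of these values of $s$. Apply Theorem~\ref{thm:few} with $\delta/m$.
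\end{proof}

\paragraph{Remark 1.} Spurious equilibria can be removed by validation. Suppose that the disjunction of the sub-patterns of polarity $1$ is Bayes optimal, and that there are $M$ settled clauses. Then it is one of at most $(M+1)^m$ disjunctions of at most $m$ settled clauses. By (H), the best of these on $O(\epsilon^{-2}(m\log M+\log(1/\delta)))$ fresh examples is within $\epsilon$ of optimal accuracy, except with probability $\delta$.

\medskip
No validation is needed when all other clauses have margin at most $-\Delta$. This is so for the Noisy XOR problem of \cite{granmo} and its extension to $k$ bits.

\begin{corollary}\label{cor:parity}
Let $X$ be uniform with $o\ge11k+10$. Let $y$ equal the parity of $k$ unknown variables with probability $\gamma>1/2$, independently of $X$. Set $s=2^{k+1}/(2\gamma+1)$ and $\Delta=(2\gamma-1)/(2\gamma+1)$. In Theorem~\ref{thm:few}, with probability at least $1-2^k\delta$, the distinct settled clauses are exactly the $2^k$ sub-patterns, and their vote is the noise-free parity. In Theorem~\ref{thm:two}, the clauses held for $t_1$ rounds are exactly these sub-patterns.
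\end{corollary}
\begin{proof}
Here $(1+\Delta)\theta=\gamma2^{-k}$ and $(1-\Delta)\theta=2^{-k-1}$. A sub-pattern fixes the $k$ relevant variables and has the polarity of their parity. Its literals have $u_l=\gamma2^{-k}$, their negations have $u_l=(1-\gamma)2^{-k}$, and all other literals have $u_l=2^{-k-1}$. So its margin is $\Delta$.

Any other clause with at least $k$ literals has $u_l\le2^{-k-1}$ for its included literals. A contradictory clause has $u_l=0$. A consistent clause with fewer than $k$ literals omits some variable $x$, and $u_x+u_{\bar x}\ge2^{1-k}$. In each case the margin is at most $-\Delta$.
\end{proof}

\subsection{Optimality of the Exponent}

\begin{proposition}\label{prop:lower}
For $k\ge2$, $s=2^{k+1}/3$ and $o\ge10k+11$, there is a padded, noise-free problem with $\pi=1/2$ and at least $F=2^{k-1}\binom{o-1}{k-1}$ clauses of polarity $1$ and margin $1/3$. With $\Delta=1/3$, conclusion (a) of Theorem~\ref{thm:two} therefore requires $t\ge F$. Conclusion (a) of Theorem~\ref{thm:few}, for each of these clauses and $\delta=1/2$, requires $n\ge F$. For $s\le o$ we have $F=o^{\Omega(\log s)}$.
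\end{proposition}
\begin{proof}
Take $X$ uniform and $y=x_1$, so that $\theta=\frac342^{-k}$. A consistent clause made of $x_1$ and $k-1$ further literals has $u_l=2^{-k}$ on its own literals and $u_l\le2^{-k-1}$ elsewhere. There are $F$ such clauses. A two-clause machine holds only one of them at a time. In the setting of Theorem~\ref{thm:few}, at least $F/2$ of them are settled in expectation, among $n/2$ clauses.
\end{proof}

\paragraph{Remark 2.} This bound concerns finding all equilibria. For finding only the sub-patterns, Corollary~\ref{cor:parity} contains the sparse parity problem with noise, where $k\approx\log_2s$. The algorithms known to us for that problem also have an exponent linear in $k$ \cite{valiant}.

\section{Conclusion and Further Work}\label{sec:conclusion}

We have turned the equilibrium analysis of the Tsetlin Machine into a finite-time learning guarantee. Up to the margin $\Delta$, the clauses that persist during training are the stable Nash equilibria. They are found in quasi-polynomial time, either by two clauses or from logarithmically many examples.

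The results have three limitations. First, the constants in the exponents are large, so the bounds do not predict practical machine sizes. Second, we take $T$ large relative to $n$, and so do not analyse the allocation of clauses in Theorem 3 of \cite{granmo}. Third, we make no claim about the vote of all clauses, settled or not, and the settled clauses can include impure equilibria. It remains open whether a smaller $T$ removes these, and whether the exponent $\log s$ can be attained without neutral bits.

\begin{thebibliography}{99}
\bibitem{granmo} O.-C. Granmo, ``The Tsetlin Machine -- A game theoretic bandit driven approach to optimal pattern recognition with propositional logic,'' arXiv:1804.01508, 2018.
\bibitem{onebit} X. Zhang, L. Jiao, O.-C. Granmo, and M. Goodwin, ``On the convergence of Tsetlin Machines for the IDENTITY- and NOT operators,'' \emph{IEEE TPAMI}, vol. 44, no. 10, 2022.
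\bibitem{xor} L. Jiao, X. Zhang, O.-C. Granmo, and K. D. Abeyrathna, ``On the convergence of Tsetlin Machines for the XOR operator,'' \emph{IEEE TPAMI}, vol. 45, no. 5, 2023.
\bibitem{andor} L. Jiao, X. Zhang, and O.-C. Granmo, ``On the convergence of Tsetlin Machines for the AND and the OR operators,'' arXiv:2109.09488, 2021.
\bibitem{kbit} X. Zhang, L. Jiao, and O.-C. Granmo, ``Convergence analysis of Tsetlin Machines under noise-free and noisy training conditions: From 2 bits to $k$ bits,'' \emph{ICLR}, 2026.
\bibitem{pcl} M.-B. Belaid, J. Sharma, L. Jiao, O.-C. Granmo, P.-A. Andersen, and A. Yazidi, ``Generalized convergence analysis of Tsetlin automaton based algorithms: A probabilistic approach to concept learning,'' \emph{AAAI}, 2025.
\bibitem{dds} A. De, I. Diakonikolas, and R. A. Servedio, ``Learning from satisfying assignments,'' \emph{SODA}, 2015.
\bibitem{anps} J. Alman, S. Nadimpalli, S. Patel, and R. A. Servedio, ``DNF learning via locally mixing random walks,'' arXiv:2505.18839, 2025.
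\bibitem{edelman} B. L. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang, ``Pareto frontiers in neural feature learning: Data, compute, width, and luck,'' arXiv:2309.03800, 2023.
\bibitem{hajek} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol. 14, no. 3, 1982.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{freedman} D. A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol. 3, no. 1, 1975.
\bibitem{mu} M. Mitzenmacher and E. Upfal, \emph{Probability and Computing}. Cambridge University Press, 2005.
\bibitem{valiant} G. Valiant, ``Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem,'' \emph{J. ACM}, vol. 62, no. 2, 2015.
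\end{thebibliography}

\end{document}
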